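# Confidence Multiplies Dimension in Heavy-Tailed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Das et al. showed that Clipped-SGD comes close to the sub-Gaussian rate when the gradient noise has only a finite covariance. We determine how far any algorithm can improve their guarantee for Lipschitz convex objectives in dimension $d$. Take Lipschitz constant $G$, radius $D$, noise covariance at most $\sigma^2I$, accuracy $\epsilon$ and failure probability $\delta$. Put $R=GD/\epsilon$, $S=\sigma^2D^2/\epsilon^2$ and $L=\ln(1/\delta)$. Whenever $d\sigma^2\le G^2$, the optimal number of queries is, up to logarithmic factors,
$$\min\{d,R^2\}+S(d+L)+\min\{d,R\}\,L .$$
Under Gaussian noise the factor $\min\{d,R\}$ is absent. Sub-Gaussian performance is therefore impossible even with unlimited memory, and the loss can be a factor of $d/\ln d$. For small noise and high accuracy we obtain the sharp asymptotic $(d+2)L/\ln(1/S)$. We also determine, up to universal constants, the complexity of convex optimization when $k$ subgradients may be false. The upper bounds rest on a cutting-plane update that makes constant progress per query while limiting the cost of a false cut to $O(d)$ queries.

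## 1 Introduction

Many estimation problems amount to minimizing a convex risk $F(x)=\mathbb E f(x;\xi)$ from stochastic gradients. For heavy-tailed data one assumes only that these gradients have bounded covariance. The aim is then to recover the confidence bounds that Gaussian noise would give.

Das, Nagaraj, Pal, Suggala and Varshney [1] came close to this aim with Clipped-SGD. For identity covariance and $G\asymp\sqrt d$, the leading term of their bound scales with $d+\sqrt d\,L$, where earlier analyses had $dL$. The Gaussian benchmark is $d+L$. It is natural to attribute the remaining gap to clipping or to limited memory. We show that for nonsmooth objectives part of the gap belongs to the problem itself, and we identify that part.

### 1.1 Sub-Gaussian Guarantees for Estimation and Optimization

**Mean Estimation** A finite covariance suffices to estimate a mean with the Gaussian confidence radius, up to a constant [7]. Each sample carries information about every direction.

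**Convex Optimization** Optimality at a kink is witnessed by as many as $d+1$ subgradients, taken at different points. A single false subgradient invalidates the witness, and a query checks only one of them. Under Gaussian noise, a large error is so unlikely that this does not matter. Under a variance bound, it is only polynomially unlikely. Each of the $d+1$ subgradients must then be checked to confidence $\delta$ separately.

### 1.2 Related Work

**Table 1.** Query bounds for Lipschitz convex objectives with noise covariance at most $\sigma^2I$. Here $m=\min\{d,R\}$, and $N_0=d\ln(1+R^2/d)$ is the noiseless complexity.

| Result | Queries |
|---|---|
| Clipped-SGD [1], leading terms, omitting $\ln\ln T$ | $O(R^2+Sd+(S\sqrt d+R\sqrt S)L)$ |
| Clipped-SGD [2] | $O(R^2+Sd+\sqrt d(S+R)L)$ |
| Clipped-SGD [3] | $O(R^2+(Sd+R)L)$ |
| Cutting planes [5], constant confidence | $\tilde O(d+Sd^2)$ |
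| Classical lower bounds | $\Omega(N_0+S(d+L))$ |
| **Lower bound (Theorem 1)** | $\Omega(N_0+S(d+L)+mL/\ln(2m+1/S))$ |
| **Upper bound (Theorem 2)**, if $d\min\{1,S\}\le R^2$ | $\tilde O(N_0+S(d+L)+mL)$ |

**Heavy-Tailed Optimization** Liu [2] sharpened the analysis of [1], extended it to $p$-th moments, and proved lower bounds. Zhang et al. [4] study the sharp statistical terms in that setting. The error bounds of [2, 3] contain a term proportional to $GDL/T$ after $T$ queries. The finite-variance lower bounds known to us [2, 3, 10] charge order $SL$ queries for confidence, as Gaussian noise already does.

**Cutting Planes** The noiseless complexity is classical [8, 9]. Building on [6], Marsden et al. [5] obtained $\tilde O(d+Sd)$ queries at constant confidence for sub-exponential noise. We use their observation that only the gradient error along $x_t-x^*$ needs to be small. Our outputs are formed from accuracy certificates in the sense of [14].

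**Search with Lies** The fraction of lies that can be tolerated in search with binary questions is $1/3$ [11]; see [12] for comparison questions. Theorem 4 gives the threshold $1/(d+2)$ for convex optimization. The closest precedent for our update is the work of Paes Leme, Podimata and Schneider [13], who replace hard cuts by density updates in contextual search. Our hard instance is built on the simplex, the extremal example for Helly's theorem. Helly numbers play a related role in lower bounds for proper learning [20].

### 1.3 Contributions

**A Lower Bound for All Algorithms** We show that order $mL/\ln(2m+1/S)$ queries are necessary. The example consists of at most $d+2$ convex losses, and its noise is bounded.

**Tightness in Finite Dimension** We match the lower bound up to logarithmic factors. For small noise we match it up to universal constants and find the exact leading constant.

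**Cutting Planes with Bounded Penalties** We show that $\Theta(N_0+mk)$ queries are necessary and sufficient when $k$ answers may be false. Repeating each query of a classical method would take order $kN_0$.

## 2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms, and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive universal constants, which $\lesssim,\gtrsim,\asymp$ suppress. The symbols $\tilde O,\tilde\Theta$ also suppress powers of $\ln(dRL)$. Throughout, $\delta\le1/10$ and $R$ exceeds a sufficiently large universal constant. The quantities $m$ and $N_0$ are as in Table 1, and $m\lesssim N_0$.

Sections 3–6 state the model and results, and Section 7 outlines the arguments. The appendices contain complete proofs.

## 3 Background and Problem Formulation

Let $\mathcal C\subset\mathbb R^d$ be a known compact convex set contained in a ball of radius $D$. Let $x^*$ minimize $F$ over $\mathcal C$.

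**Assumption 1 (Lipschitz Convexity).** The function $F:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.

**Assumption 2 (Bounded Covariance).** A query $x\in\mathcal C$ returns $g(x;\xi)$ for a fresh sample $\xi$. Its mean is a fixed subgradient $\partial F(x)$, and its covariance is at most $\sigma^2I$, where $\sigma>0$.

These are the assumptions of [1, Theorem 4] with $\Sigma=\sigma^2I$. Let $T^*$ be the least query budget with which, for every $\mathcal C$, some randomized algorithm guarantees
$$\mathbb P\big(F(\hat x)-F(x^*)\le\epsilon\big)\ge1-\delta,\qquad \hat x\in\mathcal C .$$
The algorithm knows all parameters and has unlimited memory and computation.

We also consider an adversarial oracle that returns $\partial F(x)$ on all but at most $k$ queries. Let $Q(k)$ be the least budget with which, for every $\mathcal C$, some deterministic algorithm always reaches accuracy $\epsilon$ against this oracle.

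## 4 Results

### 4.1 The Lower Bound

**Theorem 1 (Cost of Confidence).** Let $n=\min\{d,\lfloor R/8\rfloor\}$. Then
$$T^*+1\ \ge\ (n+2)\,\frac{L-\ln(n+2)}{\ln\big(1024n^3/\min\{1,S\}\big)}. \tag{1}$$
This holds even if each $g(\cdot;\xi)$ is a subgradient of a convex $G$-Lipschitz sample loss and the oracle also reports the value of that loss. Moreover,
$$T^*\ \gtrsim\ N_0+S(d+L)+\frac{mL}{\ln(2m+1/S)}. \tag{2}$$

**Comparison to Prior Works** The first two terms of (2) are classical. The third depends on the noise level only through a logarithm. It therefore persists when the variance is reduced by any polynomial factor.

### 4.2 Matching Upper Bounds

**Theorem 2 (General Noise).** If $d\min\{1,S\}\le R^2$, then
$$T^*=\tilde O\big(N_0+S(d+L)+mL\big).$$

The hypothesis holds whenever $\operatorname{Tr}\Sigma\le G^2$. It also holds at every noise level once $\epsilon\le GD/\sqrt d$.

**Theorem 3 (Small Noise).**

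(a) If $S\le c(dN_0L^3)^{-2}$, then $T^*\asymp N_0+mL/\ln(1/S)$.

(b) Fix $d$ and $R\ge8d$. Let $S,\delta\to0$ with $\ln L=o(\ln(1/S))$ and $\ln(1/S)=o(L)$. Then
$$T^*=(d+2+o(1))\,\frac{\ln(1/\delta)}{\ln(1/S)} .$$

**Remark:** Outside the range of part (a), the denominator in (2) is $O(\ln(dRL))$. Hence (2) is tight up to powers of $\ln(dRL)$ throughout the range of Theorem 2.

### 4.3 Oracles That Lie

**Theorem 4 (Convex Optimization with $k$ Lies).** For all $d\ge1$ and $k\ge0$,
$$Q(k)\asymp d\ln(1+R^2/d)+k\min\{d,R\}.$$
If $R\ge8d$, then also
$$(d+2)k+d+1\ \le\ Q(k)\ \le\ (d+2)k+(5R)^d .$$

At high accuracy, the critical fraction of false subgradients is thus exactly $1/(d+2)$.

## 5 Applications to Heavy-Tailed Statistical Estimation

### 5.1 The Limit of Improvement over Clipped-SGD

Das et al. discuss their Lipschitz bound in the scaling $G\asymp\sqrt{\operatorname{Tr}\Sigma}\asymp\sqrt d$. For $D=1$, its leading terms correspond to $(d+\sqrt d\,L)/\epsilon^2$ queries.

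**Corollary 1.** Let $\Sigma=I$, $D=1$, $G=\sqrt d$ and $\epsilon\le1$, with $d$ sufficiently large. Then
$$T^*=\tilde\Theta\left(\frac{d+L}{\epsilon^2}+\frac{\sqrt d\,L}{\epsilon}\right).$$

This follows from Theorems 1 and 2, since here $N_0\le Sd$ and $S+m\asymp S+R$. The excess term $\sqrt d\,L/\epsilon^2$ can therefore be lowered to $\sqrt d\,L/\epsilon$ and, up to logarithms, no further.

### 5.2 Separation from Gaussian Noise

**Proposition 1 (Sub-Gaussian Noise).** Suppose that $d\min\{1,S\}\le R^2$ and
$$\mathbb E\exp\langle g(x;\xi)-\partial F(x),v\rangle\le \exp(\sigma^2\|v\|^2/2)\quad\text{for all }x,v.$$
Then $O((1+S)(N_0+L))$ queries suffice.

**Corollary 2.** Let $\Sigma=I$, $D=\epsilon=1$ and $G=8d$, with $d$ sufficiently large. Under Gaussian noise, $O(d\ln d+L)$ queries suffice. Under the covariance bound alone, $\Omega(dL/\ln d)$ are necessary.

This combines Proposition 1 with (2). The separation appears once $L\gg\ln^2d$, and it is nearly quadratic at $L=d$.

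## 6 Bounded-Penalty Cutting Planes via Homogenization

Our main algorithmic tool is a deterministic statement about a game. In round $t$, a player chooses $x_t\in\mathcal C$ and an opponent replies with an arbitrary vector $g_t$ of norm at most $\Gamma$.

**Theorem 5 (Cutting Game).** Let $\mathcal C$ lie in the unit ball, and let $N\ge Cd\ln(1+\Gamma^2/d)$. The player can ensure that
$$\sum_{t=1}^N\min\Big\{d,\ \big(1-\langle g_t,x_t-u\rangle\big)_+\Big\}\ \ge\ \frac N{20}\qquad\text{for every }u\in\mathcal C. \tag{3}$$

The cap at $d$ is the main difficulty. A penalty linear in the violation preserves log-concavity of the weights, but one false cut can then cost order $\Gamma$. A bounded penalty destroys log-concavity, and for general weights a cut may remove only a $1/(d+1)$ fraction of the mass. We use weights $V^{-2d}$ with $V$ convex, and add each cut to $V$. These weights come from a log-concave measure on a cone in $\mathbb R^{d+1}$, which gives constant progress. The homogeneity of the cone gives the cap.

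## 7 Proof Sketch

For the lower bound, take the maximum of the $d+1$ linear forms defined by a regular simplex. Add the $d+1$ functions obtained by omitting one form. These $d+2$ losses have disjoint sets of approximate minimizers, yet at each point all but one give the same answer. A query thus supplies evidence against only one candidate. Mixing the losses with small probabilities turns each lie into a noise event that costs only a logarithmic amount of confidence.

For the upper bound with lies, there are two cases. If $R\le d$, a weighted average extracted from (3) absorbs the false answers. If $R>d$, the cap in (3) shows that the cuts cover the domain more than $k$ times. We then choose $d+1$ cuts by Helly's theorem and check them, replacing any that is contradicted.

For general noise we play the game with batch means. A spectral test controls the empirical variances of the accepted batches. A large error with a small empirical variance requires half the batch to be wrong. Such batches are rare, and we treat them as lies.

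## 8 Conclusion and Limitations

Under a covariance bound, confidence in nonsmooth convex optimization has a cost that grows with the dimension and that no algorithm avoids. The cost matters when $S\ll m$. It is of lower order if $\epsilon\to0$ with all other parameters fixed.

Our example is nonsmooth, so it does not settle the optimality of the smooth results in [1]. Our algorithms are designed for query complexity, and we claim neither $O(d)$ memory nor computational efficiency. We do not prove a matching upper bound when both $d>R^2$ and $\operatorname{Tr}\Sigma>G^2$. We also do not know whether the term $(5R)^d$ in Theorem 4 can be made polynomial while keeping the constant $d+2$.

## References

[1] A. Das, D. Nagaraj, S. Pal, A. S. Suggala, P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.

[2] Z. Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. arXiv:2512.23178.

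[3] W. Jiang, H. Bai, Z. Li. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555.

[4] H. Zhang et al. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.

[5] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.

[6] A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. NeurIPS, 2023.

[7] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Ann. Statist., 2019.

[8] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory, 2017.

[10] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

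[11] E. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

[12] R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. J. Comput. Syst. Sci., 1980.

[13] R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. COLT, 2022.

[14] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.

[15] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.

[16] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[17] R. Boyer, J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning*, 1991.

[18] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.

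[19] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[20] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[21] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.

## A Preliminaries

We rescale so that $\mathcal C$ lies in the unit ball, $\epsilon=1$, $G=R$ and $\sigma^2=S$. A point is *$r$-optimal* if its objective gap is at most $r$. For the upper bounds it suffices to find a 2-optimal point. Running the same procedure on $2F$ then gives accuracy 1, at the price of doubling $R$ and quadrupling $S$.

We use Helly's theorem, the bilinear minimax theorem, the Golden–Thompson inequality, and the following standard facts.

**(F1)** Let $X$ have a log-concave density, and let $\Lambda\ne0$ be linear. Then $\Lambda(X)$ has finite moments, its tail function is log-concave, and $\mathbb P(\Lambda(X)\ge\mathbb E\Lambda(X))\ge1/e$ [15, Section 5].

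**(F2)** For probability measures $P,P_0$ and bounded $\Phi$, the Donsker–Varadhan inequality gives $\mathbb E_P\Phi+\mathrm{KL}(P\|P_0)\ge-\ln\mathbb E_{P_0}e^{-\Phi}$.

**(F3)** Median-of-means estimates the mean of a scalar of variance at most $v$ within $\eta$, with failure probability $\delta'\le1/4$, from $O((1+v/\eta^2)\ln(1/\delta'))$ samples.

**(F4)** Consider convex functions on $[-1,1]^p$ that are 1-Lipschitz in the maximum norm. For $\eta\le c$, finding an $\eta$-optimal point with probability $2/3$ requires $\Omega(p\ln(1/\eta))$ exact subgradient queries, even for randomized algorithms [8, 9].

## B Analysis of the Lower Bounds

Let $\mathcal C$ be the unit ball and $n=\min\{d,\lfloor R/8\rfloor\}$. Choose unit vectors $a_1,\dots,a_{n+1}$ with $\langle a_i,a_j\rangle=-1/n$ for $i\ne j$. They sum to zero. Define the $R$-Lipschitz convex losses
$$f_j(x)=8n\max_{1\le i\le n+1,\ i\ne j}\langle a_i,x\rangle,\qquad j=0,1,\dots,n+1 .$$
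The *answer* of $f_j$ at $x$ consists of its value and the subgradient $8na_i$, where $i$ is the least maximizing index. If $i$ is this index for $f_0$, then every $f_j$ with $j\ne i$ gives the same answer as $f_0$.

**Lemma 1 (Hard Family).**

(i) No point of $\mathcal C$ has gap less than 4 for two of these losses.

(ii) Let a deterministic algorithm make at most $(n+2)k+n$ queries. One can reply to each query with the answer of some loss so that two losses each disagree with at most $k$ replies.

*Proof.* (i) One of the two indices, say $j$, is nonzero. Since $f_j(a_j)=-8$, we have $f_j(x)<-4$. Therefore
$$8n\langle a_j,x\rangle=-\sum_{i\ne j}8n\langle a_i,x\rangle>4n .$$
Every other loss thus exceeds 4 at $x$, while it vanishes at the origin.

(ii) Let $c_j$ count the replies that disagree with $f_j$, and call $j$ *alive* if $c_j\le k$. While at least three indices are alive, reply as $f_0$. When exactly two are alive, reply as the one with the larger count, breaking ties arbitrarily.

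Each reply raises $\Psi=\sum_j\min\{c_j,k+1\}$ by at most one. One of the last two indices can die only when both counts equal $k$. After that reply, $\Psi=n(k+1)+2k+1$, which exceeds the number of queries. So two indices stay alive. ∎

In particular,
$$Q(k)\ge(n+2)k+n+1. \tag{4}$$

### B.1 Proof of Theorem 1

Put $\pi=\min\{1,S\}/(512n^3)$. In instance $j$, the sample loss equals $f_i$ with probability $\pi$ for each $i\ne j$, and equals $f_j$ otherwise. Let $F_j$ be the resulting risk. Then
$$\mathbb E\|g-\partial F_j\|^2\le\mathbb E\|g-\partial f_j\|^2\le(n+1)\pi(16n)^2\le S,$$
so both assumptions hold. On $\mathcal C$ we have $|F_j-f_j|\le16n(n+1)\pi\le1$. A 1-optimal point for $F_j$ is therefore 3-optimal for $f_j$. By Lemma 1(i), any output succeeds on at most one instance.

Fix the random seed of an algorithm with budget $T$, and set
$$k=\left\lceil\frac{T-n}{n+2}\right\rceil\in\left[0,\frac{T+1}{n+2}\right].$$
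Lemma 1(ii) gives a transcript with two surviving indices, and the output fails for one of them. Under that instance the transcript has probability at least
$$\pi^k\big(1-(n+1)\pi\big)^T\ge(\pi/2)^{(T+1)/(n+2)},$$
because $(1-(n+1)\pi)^{n+2}\ge1/2$. Sum the failure probabilities over the instances and average over the seed. This gives $(n+2)\delta\ge(\pi/2)^{(T+1)/(n+2)}$, which is (1).

We next recall the classical terms of (2).

**The term $N_0$.** Apply (F4) on the cube $[-p^{-1/2},p^{-1/2}]^p$, with $p=\min\{d,\lfloor c^2R^2\rfloor\}$ and $\eta=\sqrt p/R$. This gives $T^*\gtrsim N_0$, and likewise $Q(k)\gtrsim N_0$.

**The term $Sd$.** On the unit ball, take $F(x)=-\langle\mu,x\rangle$ with noise $\mathcal N(0,SI)$ and $\mu$ uniform in $\{\pm41/\sqrt d\}^d$. Suppose $T\le Sd/41^2$. Each event $\mu_i\hat x_i\le0$ then has probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. The fraction $h$ of such coordinates is therefore at least $0.05$ with probability greater than $0.1$. On that event the gap is at least $41(1-\sqrt{1-h})>1$.

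**The term $SL$.** Take instead $\mu=\pm2e_1$. The two transcript laws have divergence at most $8T/S$, and no output succeeds for both signs. The Bretagnolle–Huber inequality gives $\delta\ge\frac14e^{-8T/S}$.

Finally, (1) gives $T^*+n+3\gtrsim mL/\ln(2m+1/S)$. Since $n+3\lesssim N_0\lesssim T^*$, inequality (2) follows. ∎

## C Analysis of the Cutting Game

**Lemma 2 (One Cut).** Let $V:\mathbb R^d\to(0,\infty)$ be convex with $\int V^{-2d}<\infty$. There is a point $y$ with the following property. For every affine $\ell$ with $\ell(y)=1$, there is $\alpha>0$ such that $V'=V+\alpha\ell_+$ satisfies
$$\int (V')^{-2d}\le\Big(1-\frac1{4e}\Big)\int V^{-2d},\qquad (V')^{-2d}\ge V^{-2d}\,e^{-\min\{d,\ell_+\}} .$$

*Proof.* For $z=(s,\zeta)\in(0,\infty)\times\mathbb R^d$, put $U(z)=sV(\zeta/s)$. This function is convex and positively homogeneous, hence subadditive. The substitution $\zeta=s\theta$ gives
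$$\int s^{d-1}e^{-U(z)}\,dz=(2d-1)!\int V^{-2d}. \tag{5}$$
Below, expectations refer to the log-concave probability density proportional to $s^{d-1}e^{-U}$. Set
$$\bar s=\mathbb Es=2d\,\frac{\int V^{-2d-1}}{\int V^{-2d}},\qquad y=\frac{\mathbb E\zeta}{\bar s}.$$
Given $\ell$, the function $\Lambda(z)=s\,\ell(\zeta/s)$ is linear and has mean $\bar s>0$. Let $\mu=\mathbb E\Lambda_+\ge\bar s$ and $\alpha=1/(2e\mu)$.

**Progress.** By (F1), the function $h(r)=\mathbb P(\Lambda>r)$ is log-concave and $h(0)\ge1/e$. Hence $h(0)h(r+r')\le h(r)h(r')$ for $r,r'\ge0$. Integrating in both variables gives $\mathbb E\Lambda_+^2\le2e\mu^2$. By (5), applied to $V$ and to $V'$,
$$\frac{\int (V')^{-2d}}{\int V^{-2d}}=\mathbb Ee^{-\alpha\Lambda_+}\le1-\alpha\mu+e\alpha^2\mu^2=1-\frac1{4e}.$$

**Large violations.** Fix $\theta_0$, and let $z_0=(1,\theta_0)/V(\theta_0)$, so that $U(z_0)=1$. By subadditivity, the density at $z+z_0$ is at least $1/e$ times the density at $z$. Thus
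$$\mu\ge e^{-1}\,\mathbb E\big(\Lambda+\Lambda(z_0)\big)_+\ge e^{-1}\Lambda(z_0)=\frac{\ell(\theta_0)}{eV(\theta_0)} .$$
It follows that $\alpha\,\ell(\theta_0)_+\le V(\theta_0)/2$.

**Small violations.** For $0<r<1$, convexity gives $V((1-r)\theta+r\theta_0)\le(1-r)V(\theta)+rV(\theta_0)$. Raise this to the power $-2d$, bound the right side below by the tangent to $v\mapsto v^{-2d}$ at $V(\theta)$, and integrate over $\theta$. After division by $\int V^{-2d}$ we obtain
$$(1-r)^{-d}\ge1+2dr-r\bar sV(\theta_0).$$
Letting $r\to0$ gives $\bar sV(\theta_0)\ge d$. Hence $\alpha\le V(\theta_0)/(2ed)$.

The last two bounds yield $2d\ln(V'/V)\le2d\alpha\ell_+/V\le\min\{d,\ell_+\}$. ∎

### C.1 Proof of Theorem 5

Put $\rho=1/(100\Gamma)$ and $\tau^2=\rho^2+1/d$. Start from $V_1(\theta)=\exp(\|\theta\|^2/(4d\tau^2))$. Then $V_1^{-2d}$ is proportional to the density of $P_0=\mathcal N(0,\tau^2I)$.

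In round $t$, let $y_t$ be the point that Lemma 2 assigns to $V_t$, and play its projection $x_t$ onto $\mathcal C$. We handle the constraint with the device of [16]. After seeing $g_t$, set
$$h_t=g_t+\|g_t\|\frac{y_t-x_t}{\|y_t-x_t\|},\qquad \ell_t(\theta)=1-\langle h_t,y_t-\theta\rangle,$$
with $h_t=g_t$ if $y_t=x_t$. Then $\|h_t\|\le2\Gamma$. For $u\in\mathcal C$, the projection inequality $\langle y_t-x_t,x_t-u\rangle\ge0$ gives
$$\ell_t(u)\le1-\langle g_t,x_t-u\rangle. \tag{6}$$
Obtain the convex function $V_{t+1}$ from Lemma 2 with $\ell=\ell_t$.

Let $\Phi=\sum_t\min\{d,(\ell_t)_+\}$. Iterating both conclusions of the lemma gives $\mathbb E_{P_0}e^{-\Phi}\le e^{-N/(4e)}$. For $u\in\mathcal C$, take $P=\mathcal N(u,\rho^2I)$. Then
$$\mathrm{KL}(P\|P_0)\le\frac d2\ln\Big(1+\frac{10^4\Gamma^2}d\Big)\le\frac N{50},$$
provided $C$ is large enough. Also $\mathbb E_P|\ell_t(\theta)-\ell_t(u)|\le2\Gamma\rho=1/50$ for each $t$. By (F2),
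$$\Phi(u)\ge\mathbb E_P\Phi-\frac N{50}\ge\frac N{4e}-\frac{2N}{50}\ge\frac N{20}.$$
Together with (6), this proves (3). ∎

### C.2 Extracting a Solution

**Lemma 3 (Averaging).** From any play satisfying (3), one can compute $\hat x\in\mathcal C$ that is 1-optimal whenever
$$\sum_t|\Delta_t|\le N/20,\qquad\text{where }\Delta_t=\langle g_t-\partial F(x_t),x_t-x^*\rangle .$$

*Proof.* Drop the cap in (3), and write $z_+=\max_{0\le w\le1}wz$. The minimax theorem gives weights $w\in[0,1]^N$ such that
$$\sum_tw_t\big(1-\langle g_t,x_t-u\rangle\big)\ge N/20\quad\text{for all }u\in\mathcal C .$$
In particular $w\ne0$. Let $\hat x=\sum_t w_tx_t/\sum_t w_t$. Taking $u=x^*$ gives $\sum_tw_t\langle\partial F(x_t),x_t-x^*\rangle\le\sum_tw_t$, and convexity completes the proof. ∎

## D Analysis for Lying Oracles and Small Noise

We prove the upper bounds in a slightly more tolerant model. Call an answer *correct* if it lies within $\eta=1/(80(k+1))$ of $\partial F(x)$. Assume that at most $k$ answers in the whole run are incorrect. We project every answer onto the ball of radius $R$, which keeps correct answers correct.

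**Lemma 4 (Verification).** Suppose that queries $x_1,\dots,x_N$ have received answers $g_1,\dots,g_N$. Suppose that the halfspaces $\{u:\langle g_t,x_t-u\rangle<1\}$ cover $\mathcal C$, and still do so after at most $k$ of the $g_t$ are replaced by arbitrary vectors of norm at most $R$. Then $(d+2)k$ further queries suffice to find a 2-optimal point.

*Proof.* Keep one stack for each $t$, initially containing $g_t$. We write $g_t$ for its current bottom element, called its *label*. To *test* $t$, query $x_t$ again. If the answer is within $2\eta$ of the top element, push it. Otherwise discard both the answer and the top element, as in majority voting [17].

Each discarded pair contains an incorrect answer. So if $q$ pairs have been discarded, then $q\le k$, and the stacks contain at most $k-q$ incorrect answers.

The procedure runs in phases. Labels change at most $k$ times, so their halfspaces always cover $\mathcal C$. At the start of a phase, use Helly's theorem to choose a set $I$ of at most $d+1$ indices whose halfspaces cover $\mathcal C$. Then repeat the following steps.

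1. If every stack in $I$ has height greater than $k-q$, stop.
2. Otherwise test an index in $I$ whose stack is lowest.
3. If that stack becomes empty, refill it with one new query and begin a new phase.

Heights never exceed $k+1$ and $q\le k$, so the procedure terminates.

**Correctness.** At the end, every stack in $I$ contains a correct answer. Its label is therefore within $(2k+1)\eta\le1/40$ of $\partial F(x_t)$. The minimax theorem gives convex weights $(w_t)_{t\in I}$ with $\sum_t w_t\langle g_t,x_t-u\rangle\le1$ for all $u\in\mathcal C$. Hence $\sum_t w_tx_t$ is 2-optimal.

**Cost.** A phase that discards $q'$ pairs uses $2q'$ queries, plus the net growth in total stack height.

Consider a phase other than the last. Let $h$ be the greatest height that a stack had when it was selected for a test. At that moment all stacks in $I$ had height at least $h$. One of them was subsequently emptied, so $q'\ge h$. That stack ends at height 1 and has not grown. Each of the others has grown by at most $h$. The phase thus costs at most $2q'+dh\le(d+2)q'$.

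In the last phase, let $k'$ be the initial value of $k-q$. A discard lowers both the minimum height and $k-q$ by one, so it cannot cause a stop. The last test, if there is one, is therefore a push onto a stack of height at most $k'-q'$. This stack has grown by at most $k'-q'$, and each of the others by at most $k'$. The phase costs at most $2q'+(k'-q')+dk'\le(d+2)k'$.

Summing over the phases gives $(d+2)k$. ∎

### D.1 Proof of Theorem 4

The lower bounds follow from (4) and from $Q(k)\gtrsim N_0$.

If $R\le d$, play the game with $\Gamma=R$ for $N=\lceil CN_0+160Rk\rceil$ rounds. Then $\sum_t|\Delta_t|\le2\eta N+4Rk\le N/20$, and Lemma 3 applies.

If $R>d$, play for $N=\lceil CN_0\rceil+20dk$ rounds. The sum in (3) exceeds $dk$, and each summand is at most $d$. Every $u\in\mathcal C$ therefore lies in more than $k$ of the halfspaces, and Lemma 4 applies.

For the sharp constant, instead query a maximal subset of $\mathcal C$ whose pairwise distances are at least $1/R$. It has at most $(1+2R)^d$ points. Each $u\in\mathcal C$ is at distance less than $1/R$ from one of them. The halfspaces therefore cover $\mathcal C$ for all labels of norm at most $R$. Apply Lemma 4 and double $R$, as in Appendix A. The total is at most $(d+2)k+(5R)^d$. ∎

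### D.2 Proof of Theorem 3

The lower bounds follow from Theorem 1. For the upper bounds, run a procedure from D.1 on the stochastic oracle, stopping it at its budget $T_k$. By Chebyshev's inequality, each answer is incorrect with conditional probability at most $p=CdS(k+1)^2$. The failure probability is at most
$$\binom{T_k}{k+1}p^{k+1}\le(T_kp)^{k+1}.$$

For (a), take $k=\lfloor2L/\ln(1/S)\rfloor$ and $T_k\lesssim N_0+mk$. Then $T_kp\le CdN_0L^3S\le\sqrt S$. The failure probability is at most $S^{(k+1)/2}\le\delta$.

For (b), fix $\gamma>0$. Take $k=\lceil(1+\gamma)L/\ln(1/S)\rceil$ and $T_k=(d+2)k+(5R)^d$. Then $T_kp=S^{1-o(1)}$, so the failure probability is eventually at most $\delta$. Since $k\to\infty$ and $\gamma$ is arbitrary, the claim follows. ∎

## E Analysis for General Noise

Assume $d\min\{1,S\}\le R^2$. Set $\beta=240$, $K=2560\beta^2$, and
$$N=\big\lceil C\big(N_0+d\min\{1,S\}\ln d\big)\big\rceil,\qquad b=\big\lceil K(1+S)+2\ln(2N)\big\rceil,\qquad k=\Big\lfloor\frac N{240R}\Big\rfloor .$$

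Play the game for $N$ rounds with $\Gamma=2R$. In round $t$, draw batches $g^1,\dots,g^b$ at $x_t$ until one is accepted, and let $g_t$ be its mean. For a batch with mean $\bar g$, define
$$A=\frac1b\sum_i(g^i-\bar g)(g^i-\bar g)^\top,\qquad W_t=\exp\Big(\frac1{64dS}\sum_{s<t}A_s\Big),$$
where $A_s$ belongs to the batch accepted in round $s$. Accept the batch if
$$\|\bar g\|\le2R,\qquad \operatorname{Tr}A\le64dS,\qquad x_t^\top Ax_t\le64S,\qquad \operatorname{Tr}(W_tA)\le64S\operatorname{Tr}W_t .$$
The last test uses the matrix exponential score of [18]. Abort if $2N$ batches do not complete the game. Otherwise output the point from Lemma 3.

**Lemma 5 (One Run).** This procedure uses at most $T_0=2bN$ queries. It returns a 1-optimal point except with probability $\frac12e^{-\lambda}$, where $\lambda=\frac14\min\{N,b(k+1)\}\ge1$.

*Proof.* For a batch at $x_t$, write
$$v=x_t-x^*,\qquad Y_i=\langle g^i-\partial F(x_t),v\rangle,\qquad \Delta=\frac1b\sum_iY_i,\qquad \omega=v^\top Av .$$
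Given the past, the $Y_i$ are independent and centered, with variance at most $4S$. Also $b^{-1}\sum_iY_i^2=\omega+\Delta^2$.

**Rejections.** We have $\mathbb EA\preceq SI$ and $dS/b\le R^2/K$. By Markov's inequality, each of the four tests fails with conditional probability at most $1/64$. The procedure therefore aborts with probability at most $\binom{2N}N16^{-N}\le e^{-N}$.

**Variance control.** For an accepted batch, $X=A_t/(64dS)$ satisfies $0\preceq X\preceq I$, so $e^X\preceq I+2X$. The Golden–Thompson inequality gives
$$\operatorname{Tr}W_{t+1}\le\operatorname{Tr}(W_te^X)\le(1+2/d)\operatorname{Tr}W_t .$$
Hence $\|\sum_tA_t\|\le64S(d\ln d+2N)$. Since $\omega_t\le2x_t^\top A_tx_t+2x^{*\top}A_tx^*$ and $S/b\le\min\{1,S\}/K$,
$$\frac1b\sum_t\omega_t\le\frac{128S}b(3N+d\ln d)\le\frac{512N}K. \tag{7}$$

**Gross errors.** Call a batch *gross* if $\Delta^2>8\omega+512S$. In a gross batch, at least half of the $Y_i$ lie within $|\Delta|/2$ of $\Delta$, by Chebyshev's inequality for the empirical distribution. These satisfy $Y_i^2>128S$, an event of probability at most $1/32$ for each $i$. A batch is thus gross with conditional probability at most $2^b32^{-b/2}\le e^{-b}$.

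More than $k$ gross batches occur with probability at most $(2Ne^{-b})^{k+1}\le e^{-b(k+1)/2}$. An accepted batch has $|\Delta|\le6R$. So at most $k$ gross batches contribute at most $N/40$ to $\sum_t|\Delta_t|$.

**Remaining errors.** We use a self-normalized bound of the type in [21]. For all real $z$, we have $e^{z-z^2/2}\le1+z+z^2/2$. Applying this with $z=\pm\beta Y_i/b$ shows that
$$Z=\exp\Big(\beta|\Delta|-\frac{\beta^2(\omega+\Delta^2)}{2b}\Big)$$
has conditional mean at most $2e^{2\beta^2S/b}\le2e$. Thus $\max\{1,Z\}$ has conditional mean at most $e^2$. By Markov's inequality, the product of $\max\{1,Z\}$ over all batches is at most $e^{5N}$, except with probability $e^{-N}$.

On that event, summing over the accepted batches that are not gross and using (7),
$$\beta\sum|\Delta_t|\le5N+\frac{\beta^2}{2b}\sum(9\omega_t+512S)\le6N .$$
These batches also contribute at most $N/40$.

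Lemma 3 now applies. The total failure probability is at most $2e^{-4\lambda}+e^{-2\lambda}\le\frac12e^{-\lambda}$. ∎

The next lemma combines a line-search tournament, as in [5, 6], with confidence that increases from level to level, as in [19].

**Lemma 6 (Amplification).** Suppose that $T_0$ queries give a 1-optimal point except with probability $\frac12e^{-\lambda}$, where $1\le\lambda<L$. Then $2T_0L/\lambda+\tilde O((1+S)L)$ queries give a 2-optimal point except with probability $\delta$.

*Proof.* We first describe how to merge two points $x,y$. The function $\phi(r)=F(x+r(y-x))$ is convex and $2R$-Lipschitz on $[0,1]$. A query gives an unbiased subgradient of $\phi$ with variance at most $4S$.

Bisect the interval $\lceil\log_2(2R/\eta)\rceil$ times. Each time, estimate the subgradient at the midpoint within $\eta$ by (F3). Keep the right half if the estimate is nonpositive, and the left half otherwise. Let $[r_0,r_1]$ be the final interval. If all estimates are accurate, then $\phi\ge\phi(r_0)-\eta$ on $[0,r_1]$, and $\phi\ge\phi(r_1)-\eta\ge\phi(r_0)-2\eta$ on $[r_1,1]$. The point at $r_0$ therefore has value at most $\min\{F(x),F(y)\}+2\eta$.

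Let $J=\lceil\log_2(L/\lambda)\rceil$ and $\eta=1/(2J)$. Perform $2^J$ independent runs, and merge their outputs along a binary tree. At level $j$, allow each merge failure probability $\frac14e^{-2^j\lambda}$. Such a merge costs $\tilde O((1+S)2^j\lambda)$ queries.

By induction, a point at level $j$ fails to be $(1+j/J)$-optimal with probability at most
$$\Big(\tfrac12e^{-2^{j-1}\lambda}\Big)^2+\tfrac14e^{-2^j\lambda}=\tfrac12e^{-2^j\lambda},$$
because its two inputs are independent. The root is thus 2-optimal except with probability $\delta$. The runs cost at most $2T_0L/\lambda$, and each of the $J$ levels costs $\tilde O((1+S)L)$. ∎

### E.1 Proof of Theorem 2

The parameters of Lemma 5 satisfy $N=\tilde O(d)$ and $T_0=\tilde O(N_0+Sd)$. Moreover,
$$\frac{T_0}\lambda\lesssim b+\frac N{k+1}\lesssim b+\min\{N,R\}=\tilde O(S+m).$$
If $\lambda\ge L$, one run suffices. Otherwise apply Lemma 6. ∎

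### E.2 Proof of Proposition 1

Use the same procedure with only the test $\|\bar g\|\le2R$. Take $b=\lceil K(1+S)\rceil$ and $N=\lceil C(N_0+L)\rceil$. It aborts with probability at most $e^{-N}$.

The sub-Gaussian assumption gives $\mathbb Ee^{\beta|\Delta|}\le2e^{2\beta^2S/b}\le e^2$ for each batch, conditionally on the past. Hence $\sum_t|\Delta_t|\le5N/\beta\le N/20$, except with probability $e^{-N}$. Lemma 3 gives a 1-optimal point with probability at least $1-2e^{-N}\ge1-\delta$, using at most $2bN$ queries. ∎
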